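# Steepest 2-change descent can take superpolynomially many steps on a convex city set

Claude

*Autonomous unpublished manuscript*

**Abstract.**

When the cities of a traveling salesman problem are in strictly convex position, the hull is the only tour that no 2-change improves. Mendivil, Shonkwiler and Spruill showed that it is reached within $N(N-3)/2$ steps if every step removes a crossing. We show that no polynomial bound holds for steepest descent, the rule on which their search is based.

For every large $N$ we construct $N$ cities in strictly convex position, and a starting tour, from which steepest descent takes $2^{\Omega(N^{1/40})}$ steps. The coordinates are integers of $O(N^{1/40})$ bits, and no ties occur among the best moves in these steps. If the improving 2-changes may be chosen freely, then $11n+2$ cities in strictly convex position admit a descent of at least $2^n$ steps.

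**Keywords:** traveling salesman problem, 2-opt, steepest descent, convex position.

## §1 Introduction

The cost of iterated improvement with random restart depends on the probability $\theta$ of starting in the goal basin and on the length of the descents. For the traveling salesman problem under 2-change, a convex city set appears to be the best case on both counts. Mendivil, Shonkwiler and Spruill [1, Theorem 11] show that $\theta=1$ for such a set. They also show that at most $N(N-3)/2$ steps are needed if each is a *butterfly*, that is, a 2-change removing two links that cross [1, Theorem 12 and Lemma 1]. With a suitable choice of butterflies $O(N)$ steps suffice; see Oda and Watanabe [2], and [3] for later work.

The descent defined in [1], however, moves to the shortest neighboring tour. Such a step need not be a butterfly, and it can create crossings. For convex city sets, [1] proves a bound only for butterflies and otherwise reports experiments. We ask whether the restriction to butterflies can be removed, even at the cost of a larger polynomial. It cannot.

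Long descents are known for other classes of instances. Lueker found the first, see [4]. Englert, Röglin and Vöcking [5] gave exponentially long descents in the Euclidean plane, with the steps chosen by an adversary and no requirement of convexity. Heimann, Hoang and Hougardy [6] recently gave metric instances on which every descent from a certain tour is exponentially long. By the butterfly bound, that result has no analogue for convex city sets. We know of no earlier superpolynomial lower bound for convex city sets under any rule.

### The method

We use a chain of devices, each of which makes the next run more than once, as in [4], [5] and [6]. To make steepest descent follow the chain, we interrupt the work of each device with steps of very small gain. These are postponed until the later devices have finished. Kaznatcheev and Vazquez Alferez [7] use this kind of pause for valued constraints; see also [8]. As in [6], some shortcuts are excluded because they would disconnect the tour.

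The difficulty particular to our setting is that the tour has crossings throughout the descent, and every crossing offers an improvement. During a pause all of these improvements must be exponentially small.

In Section 2 we describe two small devices and list their 2-changes. In Section 3 we arrange copies of them on a convex curve and obtain a descent of at least $2^n$ steps on $11n+2$ cities. This descent is steepest provided certain links may not be removed. In Section 4 we replace those links by paths along the boundary which are never worth breaking. In Section 5 we deduce the lower bound for steepest descent.

## §2 Relays and Doublers

Cities are in *strictly convex position* if each is a vertex of their convex hull. Write $|xy|$ for Euclidean distance, and orient the tour. The 2-change on two nonadjacent links $x\to y$ and $x'\to y'$ replaces them by $xx'$ and $yy'$. Its *gain* is

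$$|xy|+|x'y'|-|xx'|-|yy'|. \tag{1}$$

*Steepest descent* performs a 2-change of largest gain for as long as that gain is positive. Two facts follow from the triangle inequality.

**Fact 1.** *The diagonals of a strictly convex quadrilateral are together longer than either pair of opposite sides. In particular, a 2-change whose new links cross has negative gain.*

**Fact 2.** *The gain of a 2-change is at most twice the length of either removed link.*

Each device has a few cities on the positive coordinate axes and is linked to two outside cities. One of these, $R$, is very near the origin. The other, $L$, is far out along one of the axes. We first describe the limiting geometry.

**Definition 1.** A *relay* has the cities
$$r=(0,6),\qquad s=(0,3),\qquad w=(4,0).$$
A *doubler* has the cities $p=(0,41)$ and $q=(0,120)$, and six cities on the horizontal axis with abscissas
$$a=b=225,\quad c=185,\quad d=182,\quad e=163,\quad f=160.$$
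Crossings are determined by the cyclic orders
$$(R,s,r,L,w)\qquad\text{and}\qquad(R,p,q,L,a,b,c,d,e,f). \tag{2}$$
The *input* is $h$ or $v$ according as $L$ is on the horizontal or the vertical axis. *Model lengths* are Euclidean lengths with $R=(0,0)$, except for links at $L$. The link from $L$ to $(x_1,x_2)$ has model length $-x_1$ for input $h$ and $-x_2$ for input $v$. The *model gain* is (1) computed with model lengths.

The cities $a$ and $b$ will be separated in Section 3. Note that $|sw|=5$, $|rw|=\sqrt{52}$, $|qb|=255$, $|qd|=218$ and $|qf|=200$.

Table 1 lists the *states* of the devices. The *output* of a state is the axis containing the city linked to $R$.

**Table 1.** States of the relay ($P_i$) and of the doubler ($D_i$)

| state | links | output |
|---|---|---|
| $P_1$ | $L\to r,\ s\to w,\ w\to R$ | $h$ |
| $P_2$ | $L\to w,\ w\to s,\ r\to R$ | $v$ |
| $P_3$ | $L\to w,\ w\to r,\ s\to R$ | $v$ |
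| $P_4$ | $L\to s,\ r\to w,\ w\to R$ | $h$ |
| $D_1$ | $R\to L,\ q\to p,\ b\to a,\ e\to f,\ c\to d$ | the input |
| $D_2$ | $R\to b,\ p\to q,\ L\to a,\ e\to f,\ c\to d$ | $h$ |
| $D_3$ | $R\to p,\ b\to q,\ L\to a,\ e\to f,\ c\to d$ | $v$ |
| $D_4$ | $R\to p,\ b\to c,\ f\to e,\ a\to L,\ q\to d$ | $v$ |
| $D_5$ | $R\to p,\ b\to c,\ f\to q,\ L\to a,\ e\to d$ | $v$ |
| $D_6$ | $R\to f,\ c\to b,\ p\to q,\ L\to a,\ e\to d$ | $h$ |
| $D_7$ | $R\to L,\ q\to p,\ b\to c,\ f\to a,\ e\to d$ | the input |
| $D_8$ | $R\to L,\ q\to p,\ b\to c,\ f\to e,\ a\to d$ | the input |

Write $x\sim y$ if the rest of the tour joins $x$ to $y$. If $r\sim s$, each relay state is a path from $L$ to $R$ with the directions shown. If

$$p\sim b,\qquad q\sim L,\qquad a\sim e,\qquad c\sim f,\qquad d\sim R, \tag{3}$$

each doubler state closes up into a single cycle, traversed in the order shown. One 2-change takes each state to the next in the cycles $P_1\to\dots\to P_4\to P_1$ and $D_1\to\dots\to D_8\to D_1$. We call it the *scheduled* 2-change.

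### The gains

Table 2 covers every combination of state and input that will occur, and assigns it one of three types. Each row lists *all* 2-changes whose new links do not cross in the order (2). A 2-change is named by its new links and followed by its model gain. To check a row, apply (1) to the two nonadjacent pairs of links of a relay state, or to the ten pairs of a doubler state.

In the entries marked †, the removed links total at most 122 and each new link has length at least 160. Their model gain is therefore at most $-198$.

**Table 2.** Model gains

| row | type | scheduled | others |
|---|---|---|---|
| $P_1,v$ | resting | | $Lw,rR:-8$ |
| $P_1,h$ | active | $Lw,rR:2$ | |
| $P_2,h$ | active | $wr,sR:8-\sqrt{52}$ | $Lr,wR:-2$ |
| $P_3,h$ | resting | | $Ls,wR:-5$ |
| $P_3,v$ | active | $Ls,wR:2$ | |
| $P_4,v$ | active | $Lr,sw:\sqrt{52}-2$ | $Lw,sR:-2$ |
| $D_1,v$ | resting | | $Rb,La:-225$; $bc,ad:-80$; $be,af:-124$; $pf,qe$†; $pd,qc$† |
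| $D_1,h$ | waiting | $Rb,La:0$ | $bc,ad:-80$; $be,af:-124$; $pf,qe$†; $pd,qc$† |
| $D_2,h$ | active | $Rp,qb:8$ | $RL,ab:0$ |
| $D_3,h$ | waiting | $qd,bc:0$ | $qf,be:-4$; $Rb,pq:-8$ |
| $D_4,h$ | active | $qf,de:2$ | $qb,cd:0$; $Lc,ab:0$; $bf,ce:-44$; $Ra,Lp:-409$; $Rf,pe$† |
| $D_5,h$ | active | $Rf,pq:2$ | $qd,ef:-2$; $be,cd:-6$; $Le,ad:-86$; $Re,pd$† |
| $D_6,h$ | resting | | $Lc,ab:0$; $Rp,qf:-2$; $Le,ad:-86$; $RL,af:-130$; $pc,qb$†; $pe,qd$† |
| $D_6,v$ | active | $RL,af:95$ | $Lc,ab:40$; $Rp,qf:-2$; $Le,ad:-24$; $pc,qb$†; $pe,qd$† |
| $D_7,v$ | active | $ad,ef:38$ | $be,cd:-6$; $Rf,La:-95$; $Re,Ld:-144$; $pc,qb$† |
| $D_8,v$ | active | $ab,cd:80$ | $af,de:-38$; $bf,ce:-44$; $Rf,Le:-157$; $pc,qb$†; $pd,qa$† |

We shall also meet the row $(P_1,v)$ with its first link reversed, that is, with links $r\to L$, $s\to w$, $w\to R$. Its only 2-change with noncrossing new links is $rs,Lw$, of model gain $-4$. We count this as an additional entry of that row.

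**Remark 1.** When the input of a resting doubler turns from $v$ to $h$, its output changes three times, to $h$, $v$ and $h$. A waiting row separates each change from the next. When the input turns back, the output changes once. Thus two changes of input produce four changes of output.

## §3 A Long Descent on a Convex Curve

Fix $n\ge1$. Let $\rho>0$ be a sufficiently small absolute constant; none of the conditions placed on it will depend on $n$. Put
$$g(x)=\rho x^{1+1/n}.$$
The *horizontal arm* is the curve $(x,g(x))$ and the *vertical arm* is the curve $(g(x),x)$, for $0\le x\le1$. We call $x$ the *parameter* of the point. Since $g$ is strictly convex, distinct points of the two arms are in strictly convex position.

The cities are divided into *stages* $0,1,\dots,2n+1$, numbered from the outside in.

- Stage $0$ is the point $z$ of parameter 1 on the horizontal arm.
- For $1\le k\le n$, stage $2k-1$ is relay $k$ and stage $2k$ is doubler $k$. Together they form *pair* $k$, and their cities carry the subscript $k$.
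- Stage $2n+1$ is the origin $o$.

A city of stage $j$ with coordinate $x$ in Definition 1 is placed on the corresponding arm at parameter $x\rho^j$. There are two exceptions. We place $a_k$ at parameter $(225+\alpha_k)\rho^{2k}$ and $c_k$ at parameter $(185+\gamma_k)\rho^{2k}$, where $0<\alpha_k\le1/100$ and $|\gamma_k|\le1/100$ will be chosen below.

These $11n+2$ cities form the *skeleton*. It is convenient to write $d_0=z$ and $b_{n+1}=w_{n+1}=o$.

**Definition 2.** The *wires* are the following fixed connections:
$$d_{k-1}b_k\quad(1\le k\le n+1),\qquad r_kp_k,\ \ s_kq_k,\ \ a_ke_k,\ \ c_kf_k\quad(1\le k\le n). \tag{4}$$
In this section each wire is a single link.

A *configuration* assigns a state to each of the stages $1,\dots,2n$. Its *free links* are those of Table 1, where the link at $R$ of each stage is identified with the link at $L$ of the next. For stage 1 we take $L=z$, and for stage $2n$ we take $R=o$.

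A 2-change is *free* if it removes two free links. It *belongs to stage* $j$ if both are links of that stage.

Thus the input of a stage is the output of the preceding stage, and stage 1 always has input $h$. A link $RL$ of a doubler joins the preceding relay directly to the following relay, or to $o$. Whichever cities play the parts of $L$ and $R$, the orders (2) are the true cyclic orders.

### True gains

**Lemma 1.** *The following hold in any tour given by a configuration.*

(i) *A 2-change belonging to stage $j$, of model gain $G$, has gain within $\rho^j/10$ of $\rho^jG$. In particular its gain is at most $1000\rho^j$.*

(ii) *A free 2-change belonging to no stage has negative gain.*

*Proof.* (i) Magnify by $\rho^{-j}$. Apart from the shifts $\alpha_k$ and $\gamma_k$, the cities of the stage and $R$ lie within $O(\rho)$ of their model positions. The city $L$ is at distance at least $1/\rho$ from $o$, in a direction within $\rho$ of its axis. Hence $|Lx|-|Lo|$ is within $O(\rho)$ of the model length of $Lx$, again apart from the shifts. The term $|Lo|$ cancels in (1).

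The shifts contribute at most $4/100$ to the gain, so the total error is at most $4/100+O(\rho)$, with an absolute implied constant. Finally, whatever the directions of the links, $G\le255+255+225$.

(ii) A free link belongs to every device from the stage of one end to the stage of the other. So there is a $j$ such that one removed link $xy$ has both ends in stages at most $j$, and the other link $x'y'$ has both ends in later stages. Then $|ox|,|oy|\ge\rho^j$, while $|ox'|,|oy'|\le300\rho^{j+1}$.

The angle $xoy$ is at most $\pi/2$, so $|ox|+|oy|-|xy|\ge(2-\sqrt2)\rho^j$. The gain is therefore at most
$$|xy|-|ox|-|oy|+2|ox'|+2|oy'|\le-\rho^j/2+1200\rho^{j+1}<0.$$
▮

We now give the waiting steps small positive gains that increase toward the origin. Put
$$\delta=\frac{\rho^{2n}}{400n},\qquad \delta_k=(k+1)\delta\quad(1\le k\le n).$$
Thus $2\delta\le\delta_k\le\rho^{2n}/200$.

**Lemma 2.** *The shifts can be chosen so that, for every $k$,*
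$$|w_kw_{k+1}|+|a_kb_k|-|w_ka_k|-|b_kw_{k+1}|=\delta_k, \tag{5}$$
$$|q_kb_k|+|c_kd_k|-|q_kd_k|-|b_kc_k|=\delta_k. \tag{6}$$
*With this choice:*

(i) *Every entry of a resting row has negative gain, as does every unscheduled entry of a waiting row.*

(ii) *If doubler $k$ is waiting, its scheduled 2-change has gain at most $\delta_k$. Equality holds in state $D_3$, and in state $D_1$ when $R=w_{k+1}$.*

*Proof.* The left side of (5) depends continuously on $\alpha_k$ and on no other shift. At $\alpha_k=0$ it is nonpositive by the triangle inequality. By the calculation in Lemma 1 it equals $\rho^{2k}(2\alpha_k+O(\rho))$, which exceeds $\delta_k$ at $\alpha_k=1/100$.

Likewise the left side of (6) depends only on $\gamma_k$ and equals $\rho^{2k}(2\gamma_k+O(\rho))$. It is negative at $\gamma_k=-1/100$ and exceeds $\delta_k$ at $\gamma_k=1/100$. The intermediate value theorem gives both shifts.

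(i) All but one of these entries have model gain at most $-2$, and Lemma 1 applies to them. The exception is $Lc,ab$ in the row $(D_6,h)$. There $L=w_k$, and the gain is $|w_ka_k|+|b_kc_k|-|w_kc_k|-|a_kb_k|$. Adding (5), we find
$$\text{gain}+\delta_k=|b_kc_k|+|w_kw_{k+1}|-|w_kc_k|-|b_kw_{k+1}|.$$
This is negative by Fact 1 for the quadrilateral $w_k,b_k,c_k,w_{k+1}$.

(ii) The equalities are (6) and (5). It remains to consider $(D_1,h)$ with $R$ on the vertical arm. There
$$\text{gain}-\delta_k=|w_kR|+|b_kw_{k+1}|-|w_kw_{k+1}|-|b_kR|,$$
which is negative by Fact 1 for the quadrilateral $w_k,b_k,w_{k+1},R$. ▮

### The order of the steps

**Lemma 3.**

(i) *A configuration in which every relay is in state $P_1$ or $P_3$ gives a tour.*

(ii) *Suppose a configuration gives a tour. If relay $k$ is in state $P_1$ or $P_3$, then the links of doubler $k$ are directed as in Table 1. If doubler $k$ contains the link $pq$, then the links of relay $k$ are directed as in Table 1. Each assertion holds up to reversal of the whole tour.*

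*Proof.* (ii) Exactly one free link and one wire, $d_{k-1}b_k$, join the stages before pair $k$ to the remaining stages. So the earlier stages form a subpath of the tour, which joins the city $L$ of relay $k$ to $b_k$. In the same way the stages after pair $k$ join the city $R$ of doubler $k$ to $d_k$.

In states $P_1$ and $P_3$ the links of the relay join $r$ to the relay's $L$. They also join $s$ to the doubler's $L$, which in state $P_3$ is $s$ itself. Together with the wires this gives (3), and the first assertion follows. If $pq$ is present, the path $r,p,q,s$ gives $r\sim s$, and the second follows.

(i) We show by downward induction on $k$ that the stages from $2k-1$ on form a single path. Its ends are $b_k$ and the city at which the free link from the earlier stages arrives. For $k=n+1$ the path is the city $o$.

For the inductive step, replace the stages before pair $k$ by one connection from the relay's $L$ to $b_k$. As above, (3) holds, so Table 1 gives a single cycle through all the remaining cities. Deleting the added connection leaves the required path. For $k=1$, the city $z$ closes this path into a tour. ▮

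**Definition 3.** A configuration is *admissible* if

- it gives a tour;
- the state and input of every device form a row of Table 2; and
- every doubler in state $D_3$, $D_4$ or $D_5$ is preceded by a relay in the row $(P_1,v)$.

**Lemma 4.** *Consider an admissible configuration in which some device is not resting. Let $j$ be the outermost active stage or, if none is active, the innermost waiting stage. Then the scheduled 2-change of stage $j$ is available and has gain at least $2\delta$. Its gain exceeds that of every other free 2-change by at least $\delta$.*

*Proof.* We first check that Table 2 applies to any device that has no active stage before it.

If the device is a doubler, its relay is not active and so is in state $P_1$ or $P_3$. Lemma 3 then gives the directions of its links. If the device is a relay, Lemma 3 gives the directions unless the next doubler is in state $D_3$, $D_4$ or $D_5$. In that case the relay is in the row $(P_1,v)$. Since $s,w,R$ is a subpath, only the direction of $Lr$ is in doubt, and both possibilities were treated in Section 2.

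The 2-changes omitted from the table have negative gain by Fact 1. Those belonging to no stage have negative gain by Lemma 1.

Suppose that stage $j$ is active. Its scheduled model gain is at least $8-\sqrt{52}>0.78$, and it exceeds all others in its row by at least 2. By Lemma 1, the true gain exceeds $\rho^j/2$ and exceeds the others in its row by more than $\rho^j$. Later stages offer at most $1000\rho^{j+1}\le\rho^j/4$. By Lemma 2, earlier stages offer at most $\delta_n\le\rho^j/200$. The assertion follows in this case.

Now suppose that no stage is active, so that $j=2k$. If doubler $k$ is in state $D_1$ and $k<n$, the next relay is resting with input $h$, and so is in state $P_3$. Hence $R=w_{k+1}$; for $k=n$ this holds by definition. By Lemma 2 the scheduled gain is $\delta_k$ in either waiting state. Any other positive gain comes from a waiting doubler $k'<k$, and is at most $\delta_k-\delta$. ▮

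By *free descent* we mean steepest descent restricted to free 2-changes. Let $\mathcal R_k(x)$ denote the following states of pairs $k,\dots,n$, which are all resting when relay $k$ has input $x$:
$$\mathcal R_k(h)=(P_3,D_1,\mathcal R_{k+1}(v)),\qquad \mathcal R_k(v)=(P_1,D_6,\mathcal R_{k+1}(h)).$$
Here $\mathcal R_{n+1}$ is empty. Write $\bar h=v$ and $\bar v=h$.

**Lemma 5.** *Suppose that, in an admissible configuration, no stage before pair $k$ is active, relay $k$ has input $x$, and pairs $k,\dots,n$ are in the states $\mathcal R_k(\bar x)$. Then free descent takes these pairs to $\mathcal R_k(x)$ through admissible configurations, without changing the state of any earlier stage. The number $T_k(x)$ of steps satisfies*
$$T_k(h)=5+T_{k+1}(v),\qquad T_k(v)=7+2T_{k+1}(h)+T_{k+1}(v), \tag{7}$$
*where $T_{n+1}=0$.*

*Proof.* We use downward induction on $k$, with nothing to prove for $k=n+1$. Each step below is the one selected by Lemma 4.

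Let $x=h$. The relay is the outermost active stage and moves $P_1\to P_2\to P_3$. The doubler now has input $v$ and moves $D_6\to D_7\to D_8\to D_1$. After these five steps, pair $k$ is resting and its output has changed to $v$. By induction the later pairs pass from $\mathcal R_{k+1}(h)$ to $\mathcal R_{k+1}(v)$.

Let $x=v$. The descent has three parts.

1. The relay moves $P_3\to P_4\to P_1$ and rests. The doubler waits in $(D_1,h)$ with output $h$. By induction the later pairs pass to $\mathcal R_{k+1}(h)$.
2. No stage is now active, and doubler $k$ is the innermost waiting stage. It moves to $D_2$, where it is active, and then to $D_3$, where it waits with output $v$. By induction the later pairs pass to $\mathcal R_{k+1}(v)$.
3. Again no stage is active and doubler $k$ is the innermost waiting stage. It moves $D_3\to D_4\to D_5\to D_6$ and rests with output $h$. By induction the later pairs pass to $\mathcal R_{k+1}(h)$.

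This gives (7).

It remains to check admissibility at the steps of pair $k$. Each is a 2-change and so produces a tour. The input of a device changes only while that device is in state $P_1$, $P_3$, $D_1$ or $D_6$, and Table 2 contains both inputs for these states. Finally, doubler $k$ is in state $D_3$, $D_4$ or $D_5$ only while its relay is in the row $(P_1,v)$. ▮

**Theorem 1.** *For every $n\ge1$ there are $11n+2$ cities in strictly convex position admitting a sequence of at least $2^n$ improving 2-changes.*

*Proof.* Start the skeleton in the configuration $\mathcal R_1(v)$. It is admissible by Lemma 3, and its first relay has input $h$. By Lemma 5, free descent takes at least $T_1(h)$ steps.

By (7), the sum $S_k=T_k(h)+T_k(v)$ satisfies $S_k=12+2S_{k+1}$, and $T_k(v)\ge T_k(h)$. Hence $S_2=12(2^{n-1}-1)$, and
$$T_1(h)=5+T_2(v)\ge5+S_2/2=3\cdot2^n-1\ge2^n.$$
▮

## §4 Wires That Are Not Worth Breaking

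The descent of Theorem 1 need not be steepest, because a 2-change that removes a wire may have a large gain. We now replace each wire by a path through new cities.

Chains of closely spaced cities are a familiar way to constrain a tour, see Papadimitriou [9]. Here the chains must keep the city set convex, and several must pass along the same part of the boundary. All gains involving them must be at most $\delta$, although only polynomially many cities may be used.

**Lemma 6.** *Let $K$ be a strictly convex polygon with $m$ vertices, sides of length at most 2, and exterior angles at least $\varphi$, where $0<\varphi\le1$. Let a family of vertex-disjoint paths along its boundary be given. Put*
$$\psi=\varphi/5,\qquad \lambda=\psi^2/5,\qquad I=\left\lceil\frac{\log(8/\delta)}{\log(1+\lambda)}\right\rceil .$$
*Then new vertices can be added, and the ends of each path joined by a wire, so that the interiors of the wires partition the new vertices and the following hold.*

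(i) *The old and new vertices form a strictly convex polygon $K'$. It has at most $m(2I+2)$ vertices, sides of length at most 2, and exterior angles at least $\psi/I$. Its shortest side is at least $\lambda\delta/32$ times the shortest side of $K$.*

(ii) *In any tour containing these wires, consider a 2-change that removes one of their links. If the other removed link also belongs to these wires, or joins two vertices of $K$, then the gain is at most $\delta$.*

*Proof.* Over each side $xy$ of each given path we erect a *cap*. This is a chain outside $K$, symmetric about the perpendicular bisector of $xy$. Its first half is $x,u_0,u_1,\dots,u_I$, and is determined by two requirements:

- the side ending at $u_i$ makes the angle $\psi(2-i/I)$ with $xy$;
- the length of the chain from $x$ to $u_i$ is $t_i=\sigma(1+\lambda)^i$, where $\sigma$ is chosen to put $u_I$ on the bisector.

Since $\cos2\psi>0.9$, we have $0.9\,t_I\le|xy|/2\le t_I$. Also $8/\delta\le(1+\lambda)^I\le16/\delta$. Therefore
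$$|xy|\,\delta/32\le\sigma\le\delta/4 .$$

The exterior angle at a new vertex is $\psi/I$ or $2\psi$. At an old vertex it is at least $\varphi-4\psi=\psi$. All exterior angles are thus positive, and they still total $2\pi$, so $K'$ is strictly convex. Each side of a cap has length between $\lambda\sigma$ and $|xy|$. This proves (i).

The wire for a path starts at one end, visits the new vertices of the caps in order, and finishes at the other end. It skips the old vertices in the interior of the path. Its two end links, and the links that skip an old vertex, have length at most $\delta/2$. For these links (ii) follows from Fact 2. Every other link is a side of a cap with two new ends. We call it an *inner side*.

For a new vertex $u$ of the cap over $xy$, put
$$\Delta(u)=|xu|+|uy|-|xy|.$$
The angle $u_ixy$ is at least $\psi$. Projecting onto $xy$ gives
$$\Delta(u_i)\ge|xu_i|(1-\cos\psi)\ge(0.9\,t_i)(0.49\,\psi^2)\ge2\lambda t_i .$$
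Since $|u_iu_{i+1}|=\lambda t_i$, and the cap is symmetric, every inner side $uu'$ satisfies
$$2|uu'|\le\min\{\Delta(u),\Delta(u')\}. \tag{8}$$
There are three cases for the link removed together with $uu'$.

*The other link is a chord $x'y'$ of $K$.* Label its ends so that $x,u,y,y',x'$ are in cyclic order, allowing $x'=x$ and $y'=y$. Fact 1 gives
$$|x'u|+|xy'|\ge|xu|+|x'y'|,\qquad |uy'|+|xy|\ge|uy|+|xy'|,$$
with equality in the degenerate cases. Adding, we obtain $|x'u|+|uy'|-|x'y'|\ge\Delta(u)$. Whichever way the links are reconnected, the gain is at most
$$|x'y'|+2|uu'|-|x'u|-|uy'|\le2|uu'|-\Delta(u)\le0 .$$

*The other link is an inner side of the same cap.* Both lie on one wire, so they are traversed in the same rotational sense. The new links cross, and the gain is negative.

*The other link is an inner side of a different cap.* The vertex $u$ projects into the segment $xy$, so its distance from the line $xy$ is at least $\Delta(u)/2$. By (8) this is at least $|uu'|$, and the same holds for $u'$. The other cap lies on the opposite side of that line. Hence each new link is at least as long as $uu'$. By symmetry each is also at least as long as the other removed link. The gain is at most zero. ▮

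## §5 The Length of Steepest Descent

**Theorem 2.** *There is a constant $\kappa>0$ with the following property. For every sufficiently large $N$ there are $N$ cities in strictly convex position, with integer coordinates of $O(N^{1/40})$ bits, and a tour from which steepest descent begins with at least $2^{\kappa N^{1/40}}$ uniquely determined steps.*

*Proof.* Let $K_0$ be the skeleton. Since $\rho$ is fixed, the implied constants below are absolute.

*Angles of the skeleton.* The exterior angle at $o$ is at least $\pi/2$. Every other city has a neighbor on its arm, counting $o$ on both arms, such that one of their parameters is at least $1.1$ times the other. For $\rho^{2n}\le t\le1$ we have
$$0\le g'(t)\le2\rho,\qquad g''(t)\ge\frac{\rho^3}{nt}.$$
So the side to that neighbor makes an angle $\Omega(1/n)$ with the tangent at the city. The tangent supports $K_0$, and hence every exterior angle of $K_0$ is $\Omega(1/n)$.

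*Laying the wires.* To each wire in (4) associate the boundary path joining its ends along their common arm. Divide the wires into three families:
$$\{d_{k-1}b_k,\ r_kp_k\},\qquad\{a_ke_k,\ s_kq_k\},\qquad\{c_kf_k\}.$$
Within each family the paths are vertex-disjoint, and they remain so when the boundary is refined. Apply Lemma 6 to the three families in turn, obtaining polygons $K_1$, $K_2$ and $K_3$.

We have $\log(1/\delta)=O(n)$. Suppose that $m$ and $1/\varphi$ are $O(n^\ell)$ before an application of the lemma. Then $I=O(n^{2\ell+1})$, so both are $O(n^{3\ell+1})$ afterwards. The successive exponents are $1,4,13,40$. Thus $K_3$ has at most $Cn^{40}$ vertices for some constant $C$.

Given $N$, take $n=\lfloor(N/C)^{1/40}\rfloor$. To obtain exactly $N$ cities, choose an end link of a wire in the third family. It is a side of $K_3$ of length at most $\delta/4$. Erect on it a circular arc whose angle with the side is half the lower bound on the exterior angles of $K_3$. Place the extra cities at equal spacing on this arc, and route the wire through them. Strict convexity is preserved, and all the added links have length at most $\delta/4$.

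*The descent.* Consider a tour containing all the wires, and a 2-change that removes at least one link of a wire. If it removes a link at one of the extra cities, its gain is at most $\delta$ by Fact 2. Otherwise, let $i$ be the last family from which it removes a link. The other removed link either belongs to family $i$ or joins two vertices of $K_{i-1}$. By Lemma 6 the gain is again at most $\delta$.

Replacing wires by paths changes neither the available free 2-changes nor their gains. By Lemma 4, each step of the descent in Theorem 1 gains at least $2\delta$ and beats every other free 2-change by at least $\delta$. It therefore beats *every* other 2-change by at least $\delta$. Hence steepest descent from $\mathcal R_1(v)$ follows that descent for at least $2^n$ steps.

*Integer coordinates.* By (5) and the triangle inequality, $|a_kb_k|\ge\delta_k/2\ge\delta$. All other sides of $K_0$ have length at least $\rho^{2n}$. By Lemma 6, every side of the final polygon has length at least $2^{-O(n)}$, and every exterior angle is at least $n^{-O(1)}$. Its interior angles are bounded below by a constant, since it has bounded diameter and contains the triangle $o,z,r_1$.

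Round the coordinates to multiples of $2^{-C'n}$, for a sufficiently large integer constant $C'$. This preserves strict convexity and moves each city by less than $\delta/20$. Each gain changes by less than $2\delta/5$, so the same steps remain improving and uniquely best. Multiplying the coordinates by $2^{C'n}$ completes the proof. ▮

**Remark 2.** These instances have $\theta=1$, so every start lies in the goal basin, and every tour can be improved to the optimum in $O(N)$ steps [2]. Nevertheless the steepest descent tree of the goal basin has superpolynomial depth. In the worst case, the rule that prefers a butterfly whenever one exists is superpolynomially faster than the rule that prefers the largest gain.

**Remark 3.** As a function of coordinate size, Theorem 2 has the right order of growth. For cities in $\{0,\dots,M\}^2$, a positive gain is an algebraic integer of degree at most 16 whose conjugates have absolute value at most $6M$. It is therefore at least $(6M)^{-15}$. In strictly convex position $N\le2M+2$, so every descent has $O(M^{17})$ steps. Together with Theorem 2, this shows that the longest steepest descent over strictly convex subsets of the grid has $M^{\Theta(1)}$ steps. The lower bound uses only a polylogarithmic number of cities.

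**Remark 4.** The exponent $1/40$ comes from the three layers of wires, and we do not claim that it is best possible. We leave open whether steepest descent on a convex city set can take $2^{\Omega(N)}$ steps, as unrestricted descent can by Theorem 1. Our starting tour is specially chosen, and the theorems make no assertion about a uniformly random start.
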